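\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cD}{c_{\mathcal D}}
\newcommand{\rS}{\mathrm S}
\newcommand{\zS}{z_{\mathrm S}}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Sharp Window for Chaos in a Competitive Bivirus SIS Model\\ with a Prevalence-Dependent Cost for the Infected}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
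\maketitle

\begin{abstract}
Catalano, Paarporn and Gracy coupled two competing SIS viruses in one well-mixed population to replicator equations for social distancing, and gave conditions for convergence to equilibrium. Their infected individuals face constant costs. We show how far such results can be extended when one of these costs grows linearly with the prevalence of the virus concerned, say virus~1. Let $q$ be the distancing factor, $R_1^0$ the base reproduction number of virus~1, and $\hat R$ the reproduction number of virus~2 once its carriers have settled on their behavior. We prove that the remaining parameters can be chosen to give chaotic long-run dynamics if and only if $1<\hat R<R_1^0<\hat R/q$. Outside this window only equilibria recur. Inside it we construct strange attractors on which both viruses persist, for a positive-measure set of slopes of the cost, and the slopes can be arbitrarily small. If also $\hat R<1/q$, the healing rates may be arbitrary and only the payoffs need to be chosen. For other parameters in the window, the intervals between outbreaks can follow any sequence over a given finite alphabet.
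\end{abstract}

\noindent\textbf{Relevance to Life Sciences.}
Going out while sick may be judged more harshly when the disease is widespread. We show that, in a two-virus model, this feedback can keep both viruses in circulation and make the timing of outbreaks unpredictable. No seasonality, contact network, immunity or conformity is needed.

\medskip
\noindent\textbf{Mathematical Content.}
We rescale a system of five ordinary differential equations to a pair of coupled oscillators. Its return map is shown to converge, with all derivatives, to an explicit three-dimensional map. We then apply the theory of rank one attractors and a fixed point argument. The converse uses monotone quantities and planar theory.

\section{Introduction}

Two SIS viruses that compete for one well-mixed population normally obey competitive exclusion: the one with the larger reproduction number eliminates the other \cite{BT}. On a network they may coexist, but the system is monotone, and typical trajectories still converge \cite{YAL}. It is natural to ask how much of this picture survives when people react to the epidemic.

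Satapathi et al.\ \cite{SDHS} modeled the reaction to a single virus by separate replicator equations for susceptible and infected individuals. Catalano, Paarporn and Gracy \cite{CPG} proposed a two-virus model of this kind. They gave conditions for almost global stability of disease-free and single-virus equilibria, and showed that coexistence equilibria require a tie between reproduction numbers. They also showed that their model is not monotone, and so left open whether it can oscillate or be chaotic. Their simulations suggest limit cycles once a coordination term is added. Other work has obtained coexistence at an equilibrium, through mutation \cite{MHS} or through healing rates that increase with prevalence \cite{GYA}. The feedback in \cite{GYA} is the closest to ours, but it preserves monotonicity.

Chaos has been reported in epidemic models that combine behavior with seasonality \cite{Wag,LGC}, and in an SIS model coupled to opinion dynamics \cite{Got}. Strange attractors have been proved to exist in a periodically forced SIR model \cite{CR}. We know of no earlier proof of chaos for an unforced, well-mixed bivirus SIS model with replicator dynamics.

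We change one term of the model in \cite{CPG}. The constant cost $c_1$ of not distancing while infected with virus~1 becomes $c_1+\theta y_1$, where $y_1$ is the prevalence of that virus and $\theta\ge0$. More infection then leads to more distancing, so one might expect the convergence results to extend, at least for small $\theta$. We find exactly the reproduction numbers for which chaos obstructs such an extension.

\subsection*{Paper Contributions}
Let $\cD$ be the cost of distancing and $r_2$ the risk that susceptible individuals attach to virus~2. We assume throughout that carriers of virus~2 are not indifferent between distancing and not distancing. The \emph{window} is the range $1<\hat R<R_1^0<\hat R/q$, with $\hat R$ as in \eqref{eq:window}.
\begin{enumerate}[label=\roman*)]
\item If $\theta=0$, or $c_1\ge\cD$, or the reproduction numbers lie outside the window, then only equilibria recur once the carriers of virus~2 have settled (Theorem~\ref{thm:none}). This elementary result is included to show that the next one is sharp.
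\item At every point of the window we construct parameters such that, for a positive-measure set of $\theta$, a positive-measure set of initial states leads to chaotic coexistence (Theorem~\ref{thm:srb}). Both $\theta$ and $\theta/r_2$ can be arbitrarily small, and $c_1/\cD$ can be arbitrarily close to $1$. If $\hat R<1/q$, the healing rates are arbitrary. Otherwise we take virus~2 to heal slowly.
\item With the same restriction on healing rates, for every $M$ there is an open set of parameters for which the successive intervals between outbreaks can be chosen freely among $M+1$ separated ranges (Theorem~\ref{thm:shift}).
\end{enumerate}

The ergodic theory behind ii) is due to Wang and Young \cite{WY}, and is usually applied to externally kicked oscillators; see \cite{OS}. Here the epidemic supplies its own kicks. Our reduced system resembles a ball bouncing on a vibrating table \cite{Hol}, and its return map resembles the Ikeda map \cite{Ike}. The main work is to derive that map from the epidemic model.

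\subsection*{Paper Outline}
Section~\ref{sec:model} gives the model, and Section~\ref{sec:none} treats the cases without chaos. Section~\ref{sec:scale} rescales the system, and Section~\ref{sec:return} computes its return map. Sections~\ref{sec:srb} and~\ref{sec:shift} contain the two constructions. Section~\ref{sec:conc} lists open questions.

\subsection*{Notation}
We write $q_z:=1-(1-q)z$ and $\logit z:=\log(z/(1-z))$. Maps converge \emph{smoothly} if they and all their derivatives converge uniformly on compact sets. A point is \emph{recurrent} if it lies in its own forward limit set. The \emph{basin} of an invariant probability measure is the set of points whose forward time averages converge weakly to it. An \emph{SRB measure} of a map is an invariant probability measure that has a positive Lyapunov exponent almost everywhere and absolutely continuous conditional measures on unstable manifolds. By a \emph{strange attractor} we mean an attracting set whose return map carries such a measure.

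\section{Model}\label{sec:model}

Let $y_i$ be the fraction of the population infected with virus $i\in\{1,2\}$, and let $s:=1-y_1-y_2$. Virus $i$ has infection rate $\beta_i$ and healing rate $\delta_i$. An individual who distances has contacts multiplied by $q$. The fractions who distance among the susceptible and among the carriers of virus $i$ are $\zS$ and $z_i$.

\begin{assumption}\label{as:rates}
We have $\beta_i,\delta_i>0$ and $0<q<1$.
\end{assumption}

\subsection{Payoff functions}
A susceptible individual receives $r_1y_1+r_2y_2-\cD$ for distancing and $-r_1y_1-r_2y_2$ otherwise. An infected individual receives $-\cD$ for distancing. For not distancing, a carrier of virus~2 receives $-c_2$, and a carrier of virus~1 receives $-(c_1+\theta y_1)$.

\begin{assumption}\label{as:pay}
We have $0<r_1<r_2$, $\theta\ge0$, $c_1,c_2,\cD>0$ and $c_2\ne\cD$.
\end{assumption}

\subsection{Coupled evolutionary dynamics}
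With a replicator equation in each group, the system is
\begin{equation}\label{eq:main}
\begin{aligned}
\dot y_i&=y_i\,(\beta_i\,s\,q_{\zS}q_{z_i}-\delta_i),\qquad i=1,2,\\
\dot z_{\rS}&=\zS(1-\zS)\,(2r_1y_1+2r_2y_2-\cD),\\
\dot z_1&=z_1(1-z_1)\,(c_1+\theta y_1-\cD),\\
\dot z_2&=z_2(1-z_2)\,(c_2-\cD).
\end{aligned}
\end{equation}
For $\theta=0$ this is the model of \cite{CPG}. The state space is $\Gamma:=\{y_1,y_2,s\ge0\}\times[0,1]^3$. It is positively invariant, because $\dot s>0$ where $s=0$ and every other face lies in an invariant hyperplane.

Let $z_2^*:=1$ if $c_2>\cD$, and $z_2^*:=0$ otherwise. The face $\Gamma^*:=\Gamma\cap\{z_2=z_2^*\}$ attracts every trajectory with $0<z_2(0)<1$, so it carries the long-run dynamics. With $R_i^0:=\beta_i/\delta_i$, the window is
\begin{equation}\label{eq:window}
1<\hat R<R_1^0<\hat R/q,\qquad\text{where }\hat R:=q_{z_2^*}R_2^0 .
\end{equation}

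\section{The cases in which only equilibria recur}\label{sec:none}

We first identify what chaos requires. The proof uses the classical comparison of logarithms of prevalences, as in \cite{BT}.

\begin{theorem}\label{thm:none}
Let Assumptions~\ref{as:rates} and~\ref{as:pay} hold. Suppose that $\theta=0$, or $c_1\ge\cD$, or \eqref{eq:window} fails. Then every recurrent point of \eqref{eq:main} in $\Gamma^*$ is an equilibrium. In particular, every invariant probability measure on $\Gamma^*$ is carried by equilibria, and the topological entropy on $\Gamma^*$ is zero.
\end{theorem}

\begin{proof}
Take the forward orbit of a recurrent point. It has $s>0$ for $t>0$. A continuous function of the state that is monotone along this orbit is constant along it.

We claim that either $z_1$ is constant, or
\begin{equation}\label{eq:alt}
\theta>0,\qquad 0<z_1<1,\qquad y_2=0<y_1 .
\end{equation}
If $\theta=0$, $c_1\ge\cD$, $y_1=0$ or $z_1\in\{0,1\}$, then $z_1$ is monotone, hence constant. It remains to consider $y_1,y_2>0$ when \eqref{eq:window} fails. The case $\hat R\le1$ is impossible, since it gives $\dot y_2<0$. So $R_1^0\le\hat R$ or $qR_1^0\ge\hat R$. Then
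\[
\frac{d}{dt}\Big(\frac{\log y_1}{\delta_1}-\frac{\log y_2}{\delta_2}\Big)=s\,q_{\zS}\,(R_1^0q_{z_1}-\hat R)
\]
does not change sign. It therefore vanishes, and $z_1$ is constant. This proves the claim.

Next we show that the orbit is an equilibrium, or is described by a smooth system on $\R^2$ of the form
\begin{equation}\label{eq:planar}
\dot u=s(u)a(w)-d,\qquad \dot w=h(u),\qquad\text{with } ds/du<0,\ a>0 .
\end{equation}
Suppose $z_1$ is constant. If $y_1=y_2=0$, then $\zS$ is monotone and the orbit is an equilibrium. Otherwise put $b_i:=\beta_iq_{z_i}$. For each virus that is present, $b_i^{-1}\log y_i$ has derivative $sq_{\zS}-\delta_i/b_i$. If both are present, the difference of these functions is monotone, so $\delta_1/b_1=\delta_2/b_2$. In either case $y_i=y_i(0)e^{b_iu}$, where $\dot u=sq_{\zS}-d$ for a constant $d$. If $\zS\in\{0,1\}$, this equation is scalar, so $u$ is monotone and the orbit is an equilibrium. Otherwise $w:=\logit\zS$ gives \eqref{eq:planar}.

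Suppose instead that \eqref{eq:alt} holds, and put $u:=\log y_1$ and $w:=\logit z_1$. If $0<\zS<1$, then $\theta\logit\zS-2r_1w$ has constant derivative, so it is constant. Thus $\zS$ is always a smooth function of $w$, and we again obtain \eqref{eq:planar}.

A recurrent point of a planar system is an equilibrium or is periodic. System \eqref{eq:planar} has negative divergence, so it has no nonconstant periodic orbit. The last assertions follow from Poincar\'e recurrence and the variational principle.
\end{proof}

\section{Reduction to a pair of coupled oscillators}\label{sec:scale}

From now on, fix $q,R_1^0,R_2^0,z_2^*$ satisfying \eqref{eq:window}, and fix $\delta_1>0$. We always set $\beta_i:=R_i^0\delta_i$. We express the other parameters through positive numbers $\omega,\gamma,\nu,\eps,\mu$. The number $\mu$ will be chosen last, and small.

Put $k:=\delta_2/\delta_1$. We use a reference prevalence $\bar y\in(0,1)$, with $\bar s:=1-\bar y$, subject to
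\begin{equation}\label{eq:tie}
k\,\bar y/\bar s=\mu\eps\gamma .
\end{equation}
If $\hat R<1/q$, we let $\delta_2>0$ be arbitrary and define $\bar y$ by \eqref{eq:tie}. Then $\bar y\to0$ as $\mu\to0$. If $\hat R\ge1/q$, we fix $\bar y$ with $1<\hat R\bar s<1/q$ and define $\delta_2$ by \eqref{eq:tie}. Then $k\to0$ as $\mu\to0$.

For small $\mu$, define $\bar z_{\rS},\bar z_1\in(0,1)$ and $\ell_{\rS},\ell_1>0$ by
\[
q_{\bar z_{\rS}}\hat R\bar s=1,\qquad q_{\bar z_1}R_1^0=\hat R,\qquad
\ell_j:=\frac{q_{\bar z_j}}{(1-q)\bar z_j(1-\bar z_j)} .
\]
This is where \eqref{eq:window} is used. As $\mu\to0$, both $\bar z_j$ have limits in $(0,1)$ that do not depend on $\omega,\gamma,\nu,\eps$. Choose the payoffs
\begin{equation}\label{eq:pay}
\cD=\frac{\ell_{\rS}\delta_1\mu^2\omega^2}{k},\quad
r_2=\frac{\cD}{2\bar y},\quad r_1=\mu r_2,\quad
c_1=\cD-\ell_1\delta_1\mu^2\eps,\quad
\theta=\frac{\ell_1\delta_1\mu}{\bar s\eps\nu}.
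\end{equation}
Let $c_2=2\cD$ if $z_2^*=1$, and $c_2=\cD/2$ otherwise. Only $\theta$ depends on $\nu$. By \eqref{eq:tie},
\begin{equation}\label{eq:ratios}
1-\frac{c_1}{\cD}=\frac{\ell_1k\,\eps}{\ell_{\rS}\omega^2},\qquad
\frac{\theta}{r_2}=\frac{2\ell_1\gamma}{\ell_{\rS}\omega^2\nu}.
\end{equation}
In particular, Assumption~\ref{as:pay} holds when $\eps$, and then $\mu$, are small.

On $\Gamma^*$ we use the time $\tau:=\mu\delta_1t$ and coordinates $(p,V,\xi,\eta)$ given by
\begin{equation}\label{eq:coord}
y_1=\bar s\mu\eps\nu\,e^{\eps\xi-p},\quad y_2=\bar y\,e^{\eps k\xi},\quad
q_{z_1}=q_{\bar z_1}(1-\mu V),\quad q_{\zS}=q_{\bar z_{\rS}}(1-\mu\eps\omega\eta).
\end{equation}
Any given compact subset of $\R^4$ corresponds, for small $\mu$, to a compact subset of the relative interior of $\Gamma^*$. Write
\[
Y:=e^{\eps\xi-p},\qquad E(\xi):=\int_0^\xi e^{\eps ku}\,du .
\]

\begin{lemma}\label{lem:scale}
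Fix $\omega,\gamma,\eps$. As $\mu\to0$, system \eqref{eq:main} on $\Gamma^*$ converges smoothly in $(p,V,\xi,\eta,\nu)$ to
\begin{equation}\label{eq:lim}
p'=V,\qquad V'=Y-\eps,\qquad
\xi'=-\omega\eta-\eps\gamma E(\xi)-\nu Y,\qquad \eta'=\omega E(\xi).
\end{equation}
Here a prime denotes $d/d\tau$, and $k\ge0$ takes its limiting value.
\end{lemma}

\begin{proof}
By \eqref{eq:tie} and \eqref{eq:coord},
\[
\sigma:=\hat R\,s\,q_{\zS}=\big(1-\mu\eps(\nu Y+\eps\gamma E)\big)(1-\mu\eps\omega\eta).
\]
The virus equations read $(\log y_2)'=k(\sigma-1)/\mu$ and $(\log y_1)'=(\sigma(1-\mu V)-1)/\mu$. By \eqref{eq:pay}, the payoff differences are
\[
c_1+\theta y_1-\cD=\ell_1\delta_1\mu^2(Y-\eps),\qquad
2r_1y_1+2r_2y_2-\cD=\cD\eps k\Big(E+\frac{\mu\nu Y}{\eps\gamma}\Big).
\]
With $\Lambda_j:=z_j(1-z_j)/(\bar z_j(1-\bar z_j))$, the exact equations are therefore
\[
p'=\sigma V,\qquad V'=\Lambda_1(Y-\eps),\qquad \xi'=\frac{\sigma-1}{\mu\eps},\qquad
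\eta'=\Lambda_{\rS}\,\omega\Big(E+\frac{\mu\nu Y}{\eps\gamma}\Big).
\]
The functions $\sigma,\Lambda_1,\Lambda_{\rS}$ converge smoothly to $1$, and the formula for $\sigma$ gives the limit of $\xi'$.
\end{proof}

We call a time at which $z_1$ increases through $\bar z_1$ an \emph{outbreak time}. Equivalently, $V$ increases through $0$. At such a time the effective reproduction number of virus~1 falls below that of virus~2. On the trajectories constructed below, $y_1$ is then close to a peak.

\section{Analysis of the return map}\label{sec:return}

We study \eqref{eq:lim} for small $\eps$. The pair $(p,V)$ produces short outbreaks of virus~1, about $4/\eps$ apart. Each outbreak kicks the weakly damped oscillator $Z:=\xi+i\eta$, which describes virus~2 and the susceptible population. The phase of this oscillator at the next outbreak determines the length of the following quiet period.

\subsection{Choice of the frequency}
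For $\eps=0$, the first two equations of \eqref{eq:lim} have the solution
\[
p_0=\log\big(\tfrac12\cosh^2\tau\big),\qquad V_0=2\tanh\tau,\qquad Y_0=2\sech^2\tau .
\]
It satisfies $Y_0'=-V_0Y_0$ and $p_0=2|\tau|-3\log2+o(1)$ as $|\tau|\to\infty$. Also
\[
\hat Y:=\int_{\R}Y_0(\tau)e^{\pm i\omega\tau}d\tau=\frac{2\pi\omega}{\sinh(\pi\omega/2)}>0 .
\]
An outbreak acts on itself through the oscillator that it kicks. The next lemma provides a frequency at which this effect cancels.

\begin{lemma}\label{lem:freq}
There is $\omega>0$ such that
\[
J(\omega):=\int_{\R}Y_0'(\tau)\int_0^\infty\cos(\omega u)\,Y_0(\tau-u)\,du\,d\tau=0 .
\]
\end{lemma}

\begin{proof}
Let $\Psi(u):=\int_\R Y_0(\tau+u)Y_0(\tau)\,d\tau$. This is a Schwartz function, and $J(\omega)=\int_0^\infty\Psi'(u)\cos(\omega u)\,du$. Hence $J(0)=-\Psi(0)<0$. Two integrations by parts give
\[
\lim_{\omega\to\infty}\omega^2J(\omega)=-\Psi''(0)=\int_\R(Y_0')^2\,d\tau>0 .
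\]
Since $J$ is continuous, it has a positive zero.
\end{proof}

Fix this $\omega$, and restrict $\eps$ to the values $\omega/(\pi N)$ with $N$ a positive integer. Then $e^{2i\omega/\eps}=1$. In the quiet period we replace $p$ by the coordinate $P$ defined by
\[
p=2/\eps-3\log2+2P .
\]

\subsection{Passage from an outbreak to the quiet period}
For $(a,\zeta)\in\R\times\CC$, consider the solution of \eqref{eq:lim} with
\[
p(0)=-\log2+\eps a,\qquad V(0)=0,\qquad Z(0)=\zeta .
\]
Let $\tau_-<0<\tau_+$ be the nearest other zeros of $V$, and let $H^\eps_\pm(a,\zeta):=(P,Z)(\tau_\pm)$. To describe the limits of these maps, let $Z_0$ solve $Z_0'=i\omega Z_0-\nu Y_0$ with $Z_0(0)=\zeta$. Put $\xi_0:=\re Z_0$ and
\begin{equation}\label{eq:pm}
Z_\pm:=\zeta-\nu\int_0^{\pm\infty}e^{-i\omega\tau}Y_0\,d\tau,\qquad
P_\pm:=\log2-a-\frac12\int_0^{\pm\infty}Y_0'\,\xi_0\,d\tau .
\end{equation}

\begin{lemma}\label{lem:half}
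Fix $\gamma$ and $k$. On any compact set of $(a,\zeta,\nu)$, the zeros $\tau_\pm$ exist and are simple for large $N$, and $|\tau_\pm|-2/\eps\to P_\pm$ uniformly. Moreover, $H_\pm^\eps$ converges smoothly in $(a,\zeta,\nu)$ to
\[
H_\pm(a,\zeta):=\big(P_\pm,\ e^{\mp\gamma\pm i\omega P_\pm}Z_\pm\big).
\]
\end{lemma}

\begin{proof}
Changing the signs of $\tau,V,\eta,\gamma,\nu$ preserves \eqref{eq:lim}. So it suffices to treat $H^\eps_+$, allowing $\gamma$ and $\nu$ to have either sign. To control derivatives, in Steps 1 and 2 we let $(a,\xi(0),\eta(0),\nu)$ range over a ball in $\CC^4$. Time stays real, $\tilde Z:=\xi-i\eta$ takes the place of the conjugate of $Z$, and $\xi_0$ is extended holomorphically.

Write $p=p_0+\eps(g-\tau^2/2)$. Then $g(0)=a$, $g'(0)=0$ and
\begin{equation}\label{eq:g}
Y=Y_0\,e^{\eps(\xi+\tau^2/2-g)},\qquad g''=(Y-Y_0)/\eps .
\end{equation}

\emph{Step 1: bounds on $[0,2/\eps]$.} Suppose that
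\begin{equation}\label{eq:boot}
|\xi|+|\eta|+\frac{|g|}{1+\tau}\le A
\end{equation}
on an interval $[0,\tau_1]\subset[0,2/\eps]$, and that $\eps A\le1/2$. On this interval $\eps(|\xi|+|g|+\tau^2/2)\le(1+3\tau)/2$. Since $Y_0\le8e^{-2\tau}$, equation \eqref{eq:g} gives
\begin{equation}\label{eq:decay}
|Y|\le14e^{-\tau/2},\qquad |g''|\le14e^{-\tau/2}\big(|\xi|+|g|+\tau^2/2\big).
\end{equation}
With constants in $O(\cdot)$ allowed to depend on $A$, we also have
\[
Z'=i\omega Z-\nu Y+\eps\big(-\gamma\xi+\tfrac12 i\omega k\xi^2\big)+O(\eps^2),
\]
and the same equation for $\tilde Z$ with $-i$ in place of $i$. As $\xi=(Z+\tilde Z)/2$, the bracket equals $-\gamma Z/2+\sum b_{jl}Z^j\tilde Z^l$, where the sum runs over the monomials $\tilde Z,Z^2,Z\tilde Z,\tilde Z^2$. None of these has $j-l=1$, so we may define
\[
W:=Z-\eps\sum\frac{b_{jl}}{i\omega(j-l-1)}Z^j\tilde Z^l .
\]
Then $W'=\lambda W-\nu Y+O(\eps^2+\eps|Y|)$, where $\lambda:=i\omega-\eps\gamma/2$. Variation of constants yields
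\begin{equation}\label{eq:Z}
Z(\tau)=e^{\lambda\tau}\Big(Z(0)-\nu\int_0^\tau e^{-\lambda u}Y(u)\,du\Big)+O(\eps),
\end{equation}
and likewise for $\tilde Z$. Here $|e^{\pm\lambda\tau}|\le e^{|\gamma|}$. Hence $|\xi|+|\eta|\le C_1$ with $C_1$ independent of $A$, provided $\eps$ is small in terms of $A$.

Let $G(\tau):=\int_0^\tau|g''|$. Then $|g|\le|a|+\tau G$, and \eqref{eq:decay} gives
\[
G'\le14e^{-\tau/2}\big(C_1+|a|+\tau^2/2+\tau G\big).
\]
By Gronwall's inequality, $G\le C_2$ with $C_2$ independent of $A$. Take $A:=C_1+C_2+\sup|a|+1$. Then \eqref{eq:boot} holds strictly on $[0,\tau_1]$. By continuation, the solution exists and satisfies all these bounds on $[0,2/\eps]$. In particular, $|g''|\le C_3e^{-\tau/4}$ there.

\emph{Step 2: the limit at time $2/\eps$.} On bounded time intervals, $(Z,g,g')$ converges to $(Z_0,g_0,g_0')$, where
\[
g_0''=Y_0(\xi_0+\tau^2/2-g_0),\qquad g_0(0)=a,\quad g_0'(0)=0 .
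\]
The exponential bound on $g''$ shows that $L:=g_0'(\infty)$ exists, that $g'(2/\eps)\to L$, and that $\eps g(2/\eps)\to2L$. To find $L$, set
\[
Q:=V_0(g_0'-\tau)-Y_0(g_0-\tau^2/2)+p_0 .
\]
Differentiation gives $Q'=V_0Y_0\xi_0=-Y_0'\xi_0$. Since $Q(0)=-2a-\log2$ and $Q(\infty)=2L-3\log2$, we get $L=P_+$.

Put $U:=V/\eps=V_0/\eps-\tau+g'$. The limits just found, together with \eqref{eq:decay}, \eqref{eq:Z} and $e^{2i\omega/\eps}=1$, give
\begin{equation}\label{eq:mid}
(P,U,Z)(2/\eps)\longrightarrow(P_+,\,P_+,\,e^{-\gamma}Z_+),
\end{equation}
and the analogous limit for $\tilde Z$. These quantities are holomorphic in the data and bounded uniformly in $\eps$. By Vitali's theorem, the convergence is smooth.

\emph{Step 3: reaching $V=0$.} Return to real data. In the coordinates $(P,U,Z)$, system \eqref{eq:lim} reads
\[
P'=\eps U/2,\qquad U'=-1+Y/\eps,\qquad Z'=i\omega Z-\nu Y+O(\eps),
\]
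where $Y=8e^{\eps\xi-2P-2/\eps}$. It converges smoothly to $P'=0$, $U'=-1$, $Z'=i\omega Z$. Starting from the limit in \eqref{eq:mid}, this flow crosses $U=0$ transversally after the signed time $P_+$, at the point $H_+(a,\zeta)$. The implicit function theorem gives a nearby crossing for small $\eps$, with smooth convergence of its time and position.

It remains to see that this is the first positive zero of $V=2\tanh\tau-\eps\tau+\eps g'$. By Step 1, $|g'|\le C\min(\tau,1)$ for a constant $C$. For small $\eps$, concavity of $2\tanh\tau-\eps\tau$ then gives $V>0$ on $(0,2/\eps-C-1]$. From there to the crossing, $U'<0$.
\end{proof}

\subsection{The limiting return map}
Consider the section $V=0$, $V'<0$. Replace the parameters $(\gamma,\nu)$ by
\begin{equation}\label{eq:K}
\rho:=e^{-2\gamma},\qquad K:=\rho\,\nu\,\omega^2\hat Y^2 ,
\end{equation}
and use on the section the coordinates
\[
\varphi:=2\omega P\in\R,\qquad n:=-\omega^2\hat Y e^{-\gamma-i\omega P}Z-K\in\CC .
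\]

\begin{proposition}\label{prop:map}
Fix $\gamma>0$ and a compact set of $(\varphi,n,K)\in\R\times\CC\times(0,\infty)$. If $N$ is large and then $\mu$ is small, the first return map $T_K$ of system \eqref{eq:main} on $\Gamma^*$ is defined on this set. It is arbitrarily close, in the $C^3$ norm in $(\varphi,n,K)$, to
\begin{equation}\label{eq:T}
T_{K,\rho}(\varphi,n):=\Big(\varphi+\im\big(e^{i\varphi}(K+n)\big),\ \ \rho\,e^{i\varphi}(K+n)\Big).
\end{equation}
Exactly one outbreak time occurs during each return. The outbreak times just before and just after the visit to $(\varphi,n)$ differ, in the time $\tau$, by an amount arbitrarily close to $(4\pi N+\varphi)/\omega$.
\end{proposition}

\begin{proof}
Consider first system \eqref{eq:lim}. By \eqref{eq:pm}, the map $(a,\zeta)\mapsto(P_-,Z_-)$ is an invertible affine map, so $H_-$ is a diffeomorphism of $\R\times\CC$. By Lemma~\ref{lem:half}, the return map $H_+^\eps\circ(H_-^\eps)^{-1}$ converges smoothly to $H_+\circ H_-^{-1}$.

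Let $(\varphi,n)$ be the coordinates of $H_-(a,\zeta)$, and $(\varphi_+,n_+)$ those of $H_+(a,\zeta)$. By definition,
\[
-\omega^2\hat YZ_-=e^{i\varphi}(K+n),\qquad K+n_+=-\rho\,\omega^2\hat YZ_+ .
\]
Since $Z_+=Z_--\nu\hat Y$, equation \eqref{eq:K} gives $n_+=\rho e^{i\varphi}(K+n)$. Next,
\[
\xi_0(\tau)=\re(e^{i\omega\tau}Z_-)-\nu\int_0^\infty\cos(\omega u)Y_0(\tau-u)\,du ,
\]
and $\int_\R Y_0'e^{i\omega\tau}d\tau=-i\omega\hat Y$. Therefore
\[
P_+-P_-=-\frac12\int_\R Y_0'\xi_0\,d\tau=-\frac{\omega\hat Y}{2}\im Z_-+\frac\nu2J(\omega).
\]
As $J(\omega)=0$, multiplication by $2\omega$ gives the first component of \eqref{eq:T}.

By Lemma~\ref{lem:half}, the preceding and the following outbreak are each at time distance $2/\eps+P+o(1)$ from the point $(P,Z)$. These distances add up to $(4\pi N+\varphi)/\omega+o(1)$.

Finally, fix a large $N$. The orbit segments involved form a compact set and cross $V=0$ transversally. By Lemma~\ref{lem:scale}, all the conclusions pass to \eqref{eq:main} for small $\mu$.
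\end{proof}

\section{Existence of strange attractors}\label{sec:srb}

For small $\rho$, the map \eqref{eq:T} is close to one of rank one. We use the following special case of the theorem of Wang and Young. Condition (a) is the standard sufficient condition for membership in their class of Misiurewicz maps; see also \cite{WY1}.

\begin{theorem}[{\cite[Sections 1 and 2]{WY}}]\label{thm:WY}
Let $I$ be a compact interval, $D\subset\R^2$ a closed disk centered at $0$, and $X:=I\times D$. Let $F_K:X\to\interior I$ be jointly $C^3$ in the point and in $K$, for $K$ in a compact neighborhood of $K^*$. Put $f_K:=F_K(\cdot,0)$ and $f:=f_{K^*}$, and suppose the following.
\begin{enumerate}[label=(\alph*)]
\item The map $f$ has negative Schwarzian derivative and only repelling periodic orbits. Its critical set is nonempty and consists of nondegenerate interior points. The orbits of its critical values stay a positive distance from this set.
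\item For each critical point $c$ of $f$, let $c(K)$ be its continuation, and let $w(K)$ be the point near $f(c)$ whose itinerary under $f_K$ is that of $f(c)$ under $f$. Then $\frac{d}{dK}\big(f_K(c(K))-w(K)\big)\ne0$ at $K^*$.
\item For each critical point $c$ of $f$, the derivative of $F_{K^*}$ along $D$ at $(c,0)$ is nonzero.
\end{enumerate}
Then there is $b>0$ with this property. Let $T_K:X\to X$ be a $C^3$ family of embeddings within distance $b$ of $(F_K,0)$ in the $C^3$ norm, with $\max|\det DT_K|\le2\min|\det DT_K|$. Then $T_K$ has an SRB measure for a set of $K$ of positive Lebesgue measure.
\end{theorem}

Write $\varphi=\pi+\psi$. The first component of \eqref{eq:T} becomes
\[
F_K(\psi,n)=\psi-\im\big(e^{i\psi}(K+n)\big),\qquad\text{so that}\qquad f_K(\psi)=\psi-K\sin\psi .
\]

\begin{lemma}\label{lem:1d}
With $I=[-3,3]$ and $D=\{|n|\le1/4\}$, this family satisfies the hypotheses of Theorem~\ref{thm:WY} at some $K^*\in(3.5,4)$.
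\end{lemma}

\begin{proof}
Let $K\in[3.5,4]$. The critical points of $f_K$ in $[-\pi,\pi]$ are $\pm c$, where $c=\arccos(1/K)$. They are nondegenerate, and $f_K(\pm c)=\mp v$, where
\[
v(K)=\sqrt{K^2-1}-\arccos(1/K),\qquad \frac{dv}{dK}=\sin c>0.9 .
\]
We have $2<v(3.5)<2.1$ and $2.5<v(4)<2.6$. Also $0<f_K(3)<2.6$. Hence $|f_K|<2.6$ on $I$, and $F_K(X)\subset\interior I$.

Let $h(K):=f_K(v(K))=v-K\sin v$. Since $\sin2.1>0.8$ and $\sin2.5<0.6$, we have $h(3.5)<0<h(4)$. Choose $K^*$ with $h(K^*)=0$. Both critical points of $f$ then land, after two steps, on the fixed point $0$. Its multiplier is $1-K^*<-1$.

Away from the critical points, the Schwarzian derivative has the sign of
\[
2f_K'f_K'''-3(f_K'')^2=2K\cos\psi-2K^2-K^2\sin^2\psi<0 .
\]
The map $f$ sends $[-\pi,\pi]$ into itself, and the endpoints are repelling fixed points. By Singer's theorem \cite{Sin}, a non-repelling periodic orbit would attract a critical point or an endpoint. So there is none, and (a) holds.

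For the critical point $-c$, the point $w(K)$ is the zero of $f_K$ near $v(K^*)$. Thus $\frac{d}{dK}(v-w)=h'(K^*)/f'(v)$ at $K^*$. Since $\cos v<-0.4$,
\[
h'(K)=(1-K\cos v)\sin c-\sin v>2.4\cdot0.9-1>0 .
\]
The other critical point is symmetric, so (b) holds. Finally, $n\mapsto\im(e^{i\psi}n)$ is a nonzero linear form for every $\psi$, which gives (c).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:srb}
Let $q\in(0,1)$, $R_1^0,R_2^0$ and $z_2^*\in\{0,1\}$ satisfy \eqref{eq:window}, and let $\delta_1,\alpha>0$. There are $\delta_2>0$, payoffs $r_1,r_2,c_1,c_2,\cD$ consistent with $z_2^*$ and Assumption~\ref{as:pay}, and a set $\Theta$ of positive Lebesgue measure, such that for every $\theta\in\Theta$,
\begin{equation}\label{eq:small}
(1-\alpha)\cD<c_1<\cD,\qquad 0<\theta<\alpha\min(1,r_2),
\end{equation}
and system \eqref{eq:main} has a strange attractor with an ergodic invariant probability measure such that:
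\begin{enumerate}[label=\roman*)]
\item its support is a compact subset of $\Gamma^*$ on which $y_1,y_2>0$;
\item it has positive entropy and a positive Lyapunov exponent;
\item its basin has positive five-dimensional Lebesgue measure in $\Gamma$.
\end{enumerate}
If $\hat R<1/q$, then $\delta_2>0$ may also be prescribed arbitrarily.
\end{theorem}

\begin{proof}
Use the parameters of Section~\ref{sec:scale}, with $\nu$ given by \eqref{eq:K} and $K\in[3.5,4]$. Take $X$ from Lemma~\ref{lem:1d}. As $\rho\to0$, the map $T_{K,\rho}$ converges to $(F_K,0)$ in $C^3$ on $X$. It is a diffeomorphism with constant Jacobian determinant $\rho^2$, being the composition of $(\varphi,n)\mapsto(\varphi,e^{i\varphi}(K+n))$ and $(\varphi,\zeta)\mapsto(\varphi+\im\zeta,\rho\zeta)$.

Choose $\gamma$ large, then $N$ large, then $\mu$ small. By Proposition~\ref{prop:map}, the return maps $T_K$ embed $X$ in its interior and meet the requirements of Theorem~\ref{thm:WY}. Being $C^1$-close to maps of rank one, they also contract all two-dimensional areas.

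The same choices give \eqref{eq:small}. Indeed, by \eqref{eq:ratios} and \eqref{eq:K}, we have $\theta/r_2=O(\gamma e^{-2\gamma})$ and $1-c_1/\cD=O(\eps)$. For fixed $\gamma$ and $\eps$, equation \eqref{eq:pay} gives $\theta=O(\mu)$.

Theorem~\ref{thm:WY} provides an SRB measure on the attracting set $\bigcap_{j\ge0}T_K^j(X)$ for a positive-measure set of $K$. The parameter $\theta$ is a constant multiple of $1/K$, and no other parameter of \eqref{eq:main} depends on $K$. Let $\Theta$ be the corresponding set of values of $\theta$, and fix $\theta\in\Theta$.

Area contraction forces the second and third Lyapunov exponents to be negative. The SRB measure thus has no zero exponent, so it has an ergodic component $\mathfrak m$ that is again SRB \cite{Led}. The entropy of $\mathfrak m$ equals its positive exponent \cite{LS}. The return time is bounded and bounded away from zero, and the orbit segments from $X$ fill a compact subset of the relative interior of $\Gamma^*$. The suspension of $\mathfrak m$ is therefore an ergodic measure for the flow that satisfies i) and ii).

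For iii), extend the return map to a neighborhood of $X$ in the hyperplane $\{z_1=\bar z_1\}\subset\R^5$. The additional exponent is negative, because $z_2-z_2^*$ decays at rate $|c_2-\cD|$. Since $\mathfrak m$ is SRB, some local unstable curve contains a positive-length set of points in the basin of $\mathfrak m$. After shrinking this set, we may assume that their three-dimensional local stable manifolds have uniform size and are uniformly transverse to the curve. These manifolds lie in the basin. By absolute continuity of stable manifolds \cite{PS}, every sufficiently small translate of the curve meets their union in a set of positive length. Apply Fubini's theorem to the translates with $0<z_2<1$, and then flow for a short time. This proves iii).
\end{proof}

\begin{remark}[Sharpness]
By Theorem~\ref{thm:none}, the window in Theorem~\ref{thm:srb} cannot be enlarged, even to a point of its boundary. Nor can $\theta$ be taken equal to $0$, or $c_1$ equal to $\cD$. Conversely, \eqref{eq:small} shows that no positive upper bounds on $\theta$, $\theta/r_2$ and $1-c_1/\cD$ suffice to exclude chaos inside the window.
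\end{remark}

\begin{remark}[Scope of the construction]
The parameters come from successive limits, and we do not claim that they are realistic. Behavior changes slowly, and $r_1$ is much smaller than both $r_2$ and $\theta$. The variables $y_2,\zS,z_1$ oscillate with small amplitude. The prevalence $y_1$ is small, but varies by a factor of order $e^{2/\eps}$.
\end{remark}

\section{Prescribed intervals between outbreaks}\label{sec:shift}

For large $K$, the same return map produces irregular timing that survives perturbation of all the parameters. This section does not use Theorem~\ref{thm:WY}.

\begin{theorem}\label{thm:shift}
Let $q,R_1^0,R_2^0,z_2^*,\delta_1,\alpha$ be as in Theorem~\ref{thm:srb}, and let $M$ be a positive integer. There are $\delta_2>0$, payoffs consistent with $z_2^*$, Assumption~\ref{as:pay} and \eqref{eq:small}, a positive integer $N$, and a time $t_*>0$ with the following property. For every sequence $(m_j)\in\{0,\dots,M\}^{\mathbb Z}$, system \eqref{eq:main} has a trajectory in $\Gamma^*$ on which $y_1,y_2$ are bounded away from zero, and whose consecutive outbreak times $t_j$ satisfy
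\[
\big|\,t_{j+1}-t_j-(2N+m_j)\,t_*\big|<t_*/4\qquad\text{for all }j\in\mathbb Z .
\]
This property persists on a neighborhood of the chosen parameters. If $\hat R<1/q$, then $\delta_2>0$ may be prescribed arbitrarily.
\end{theorem}

\begin{proof}
For $0\le m\le M$, let $I_m:=[2\pi m-\pi/6,\,2\pi m+\pi/6]$ and $B_m:=I_m\times\{|n|\le1\}$. Take $K:=4\pi M+10$, and take $\gamma$ so large that $\rho(K+1)<1$. At $\varphi=2\pi m\pm\pi/6$ and $|n|\le1$,
\[
\pm\im\big(e^{i\varphi}(K+n)\big)\ge K/2-1=2\pi M+4 .
\]
So the map $(T^\varphi,T^n)=T_{K,\rho}$ has two properties on every $B_m$:
\begin{enumerate}[label=(\alph*)]
\item $|T^n|<1$;
\item $T^\varphi$ lies strictly above all of $I_0,\dots,I_M$ when $\varphi$ is the right endpoint of $I_m$, and strictly below all of them when $\varphi$ is the left endpoint.
\end{enumerate}
By Proposition~\ref{prop:map}, the true return map has both properties when $N$ is large and $\mu$ is small. From now on $(T^\varphi,T^n)$ denotes that map. As in the proof of Theorem~\ref{thm:srb}, we may choose $\gamma,N,\mu$ so that \eqref{eq:small} holds too.

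Let $\Pi_j$ be the nearest-point projection of $\R$ onto $I_{m_j}$. By (a), the assignment
\[
(\varphi_j,n_j)_{j\in\mathbb Z}\longmapsto
\Big(\Pi_j\big(\varphi_j+\varphi_{j+1}-T^\varphi(\varphi_j,n_j)\big),\ T^n(\varphi_{j-1},n_{j-1})\Big)_{j\in\mathbb Z}
\]
maps the compact convex set $\prod_jB_{m_j}$ continuously into itself, in the product topology. By the Schauder--Tychonoff theorem it has a fixed point. By (b), no coordinate $\varphi_j$ of this fixed point is an endpoint of $I_{m_j}$. Hence $\varphi_{j+1}=T^\varphi(\varphi_j,n_j)$ and $n_{j+1}=T^n(\varphi_j,n_j)$ for all $j$, so the fixed point is an orbit of the return map.

The corresponding trajectory stays in a compact subset of the relative interior of $\Gamma^*$. Put $t_*:=2\pi/(\omega\mu\delta_1)$. By Proposition~\ref{prop:map}, $(t_{j+1}-t_j)/t_*$ is arbitrarily close to $2N+\varphi_j/(2\pi)$, which is within $1/12$ of $2N+m_j$. Properties (a) and (b) and the timing estimate are strict inequalities on compact sets, and all crossings are transversal. They therefore persist for nearby parameters.
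\end{proof}

\begin{remark}[Epidemiological interpretation]
To leading order, $t_*$ is the period of the small oscillations of virus~2. Virus~1 thus returns after about $2N+m_j$ of these oscillations. In this regime, the whole past record of the counts $m_j$ excludes none of the $M+1$ values for the next one.
\end{remark}

\section{Conclusion}\label{sec:conc}

With constant costs for the infected, the bivirus model with game-theoretic distancing has no long-run recurrent motion other than equilibria. Once one of these costs grows with prevalence, the remaining parameters can be chosen to give chaos exactly when $1<\hat R<R_1^0<\hat R/q$. The dependence on prevalence can be arbitrarily weak, and the chaos is seen from a positive-measure set of initial states.

Three questions remain open. First, for $\hat R\ge1/q$ our construction needs $\delta_2/\delta_1$ to be small, and we do not know whether every ratio of healing rates admits chaos there. Second, we do not know whether chaos occurs when $r_1$ and $r_2$ are comparable. Third, we give no explicit thresholds for $\gamma$, $N$ and $\mu$, and report no simulations. A numerical study could show how far the chaotic regime extends toward realistic parameters.

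\begin{thebibliography}{99}

\bibitem{BT} H.~J. Bremermann and H.~R. Thieme, \emph{A competitive exclusion principle for pathogen virulence}, J. Math. Biol., 27 (1989), pp.~179--190.

\bibitem{CPG} B.~Catalano, K.~Paarporn, and S.~Gracy, \emph{Analysis of a competitive bivirus SIS epidemic model with game theoretic social distancing}, arXiv:2605.04340, 2026. Preliminary version: arXiv:2510.02269.

\bibitem{Got} T.~G\"otz, T.~Kr\"uger, K.~Niedzielewski, R.~Pestow, M.~Sch\"afer, and J.~Schneider, \emph{Chaos in opinion-driven disease dynamics}, arXiv:2410.08030, 2024.

\bibitem{GYA} S.~Gracy, M.~Ye, and B.~D.~O. Anderson, \emph{On a class of decentralized feedback controllers for the networked bivirus SIS model}, arXiv:2609.36799, 2026.

\bibitem{Hol} P.~J. Holmes, \emph{The dynamics of repeated impacts with a sinusoidally vibrating table}, J. Sound Vibration, 84 (1982), pp.~173--189.

\bibitem{Ike} K.~Ikeda, \emph{Multiple-valued stationary state and its instability of the transmitted light by a ring cavity system}, Opt. Commun., 30 (1979), pp.~257--261.

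\bibitem{Led} F.~Ledrappier, \emph{Propri\'et\'es ergodiques des mesures de Sina\"{\i}}, Publ. Math. IH\'ES, 59 (1984), pp.~163--188.

\bibitem{LS} F.~Ledrappier and J.-M. Strelcyn, \emph{A proof of the estimation from below in Pesin's entropy formula}, Ergodic Theory Dynam. Systems, 2 (1982), pp.~203--219.

\bibitem{LGC} R.~Amaral Lind, F.~Ghanbarnejad, and S.~Contreras, \emph{Synergistic effects of behavioral feedback and seasonality generate chaos in cooperative multi-pathogen systems}, arXiv:2609.07015, 2026.

\bibitem{MHS} U.~Maitra, A.~R. Hota, and V.~Srivastava, \emph{Bi-virus SIS epidemic propagation under mutation and game-theoretic protection adoption}, arXiv:2510.01570, 2025.

\bibitem{CR} J.~P.~S. Maur\'icio de Carvalho and A.~A. Rodrigues, \emph{Strange attractors in a dynamical system inspired by a seasonally forced SIR model}, arXiv:2103.13160, 2021.

\bibitem{OS} W.~Ott and M.~Stenlund, \emph{From limit cycles to strange attractors}, arXiv:1004.0019, 2010.

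\bibitem{PS} C.~Pugh and M.~Shub, \emph{Ergodic attractors}, Trans. Amer. Math. Soc., 312 (1989), pp.~1--54.

\bibitem{SDHS} A.~Satapathi, N.~K. Dhar, A.~R. Hota, and V.~Srivastava, \emph{Coupled evolutionary behavioral and disease dynamics under reinfection risk}, arXiv:2209.07348, 2022.

\bibitem{Sin} D.~Singer, \emph{Stable orbits and bifurcation of maps of the interval}, SIAM J. Appl. Math., 35 (1978), pp.~260--267.

\bibitem{Wag} J.~Wagner, S.~Bauer, S.~Contreras, L.~Fleddermann, U.~Parlitz, and V.~Priesemann, \emph{Societal self-regulation induces complex infection dynamics and chaos}, arXiv:2305.15427, 2023.

\bibitem{WY1} Q.~Wang and L.-S. Young, \emph{Nonuniformly expanding 1D maps}, Comm. Math. Phys., 264 (2006), pp.~255--282.

\bibitem{WY} Q.~Wang and L.-S. Young, \emph{Toward a theory of rank one attractors}, Ann. of Math., 167 (2008), pp.~349--480.

\bibitem{YAL} M.~Ye, B.~D.~O. Anderson, and J.~Liu, \emph{Convergence and equilibria analysis of a networked bivirus epidemic model}, SIAM J. Control Optim., 60 (2022), pp.~S323--S346.

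\end{thebibliography}
\end{document}
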